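# The Price of Reversing a Dynamics Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional model-based reinforcement learning trains a backward dynamics model alongside the forward one, and the analysis of BMPO takes the two to be equally accurate in total variation. We ask how accurate a backward model can be made when the forward model has error $\epsilon$. For $S$ states and effective horizon $T=\min\{1/(1-\gamma),1/\epsilon\}$, we prove that the minimax answer is
$$\epsilon\cdot\min\Big\{S,\ T,\ \sqrt{T\log\big(2+S/(\epsilon T^{3/2})\big)}\Big\}$$
up to universal constants, with no mixing or coverage assumption. The loss persists when the backward learner also receives real trajectories. A linear program attains the rate and is nearly optimal for each individual forward model, whereas plain Bayes inversion can be polynomially worse. We also give an explicit reversal for continuous states and determine the minimax error of stationary $k$-step backward rollouts.

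## 1 Introduction

A model-based agent learns a simulator and improves its policy on simulated rollouts. Errors accumulate along a rollout, so MBPO (Janner et al., 2019) keeps rollouts short and starts them at real states. BMPO (Lai et al., 2020) grows them in both directions, for $k_1$ steps with a backward model and $k_2$ steps with a forward model. In its return discrepancy bound, the coefficient of the model error drops from $k_1+k_2$ to $\max(k_1,k_2)$.

That comparison rests on the hypothesis $\epsilon_m^{\rm for}\approx\epsilon_m^{\rm back}$, where both errors are measured in total variation. Yet Lai et al. observe that the relative difficulty of the two models varies across tasks, and on Ant they shorten the backward rollout because its error is too large. Such a gap might come from the architecture or the optimizer. It might also be unavoidable.

In this paper, we determine how large an unavoidable gap can be. At first sight it could be arbitrarily large. Reversing a kernel by Bayes' rule requires the state distribution, and without mixing an accurate forward model can leave that distribution almost undetermined. However, a backward model only needs the relative weights of competing predecessors. A model error injects probability at an unknown location at rate $\epsilon$, and conservation of flow limits how much this can disturb those weights.

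We turn this observation into a method called Teleport Reversal and prove that it is optimal. When $S\ge T$, the best guarantee for the backward error is of order
$$\epsilon\,\min\big\{T,\sqrt{T\log(S/\epsilon)}\big\}.$$
For stationary data and $S\ge1/\epsilon$, this is $\min\{1,\sqrt{\epsilon\log S}\}$. Both the square root and the logarithm are necessary. The hypothesis of equal errors is therefore a real restriction on the task, and we quantify exactly how badly it can fail.

## 2 Related Work

Backward models have been used to generate experience leading to goals or valuable states (Edwards et al., 2018; Goyal et al., 2018) and to assign credit (Chelu et al., 2020). Goyal et al. remark that neither direction need be the easier one to model. Lai et al. (2020) compare validation losses, and a recent study of latent world models reports backward-to-forward ratios of mean squared error between 1.01 and 1.96 (arXiv:2612.08855). We know of no earlier minimax comparison in total variation, the loss that enters return bounds. Dann et al. (2026) study a different gap, between likelihood training and total variation training of forward simulators.

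Relative entropy rates of stationary chains are invariant under time reversal. This is classical; see Wolfer and Watanabe (2021) for the geometry of reversal, and Papadopoulos et al. (2024) for computational departures from the symmetry in language models. Combined with smoothing and Pinsker's inequality, the invariance yields our upper bound in one regime: stationary data, a known policy and $S\ge1/\epsilon$. We include that argument. It gives neither the lower bounds nor the dependence on the discount.

Markov chain perturbation theory mostly concerns the stationary distribution and involves a condition number (Cho and Meyer, 2001; Mitrophanov, 2005). The closest work to ours is Gaitonde and Mossel (2025). They use the same average-error model and recover the stationary distribution by PageRank (Brin and Page, 1998), assuming a spectral gap and a suitable restart distribution. We recover the reversed kernel, which turns out to need neither assumption. Vial and Subramanian (2019) use restarts as extremal perturbations of stationary distributions. Avrachenkov et al. (2026) connect PageRank, time reversal and policy evaluation for exact kernels.

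Several of our tools have precedents. Level sets of PageRank vectors are used in local graph partitioning (Andersen et al., 2006). The relation between entropy and gradients of harmonic functions (Kaimanovich and Vershik, 1983; Benjamini et al., 2015) motivated our logarithmic estimate and our tree example. Our linear program is of the kind that defines the deficiency of Le Cam (1964).

## 3 Preliminaries

### 3.1 Replay Laws

Unless stated otherwise, the action space $\mathcal A$ is finite and the state space $\mathcal S$ has at most $S$ elements, where $S\ge2$. We fix a known initial distribution $\rho_0$, a discount $\gamma\in[1/2,1]$ and an accuracy $\epsilon\in(0,1/2]$. Measures are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\asymp$ means equality up to universal constant factors.

A *replay law* is a distribution $J(s,a,s')$ whose marginals $d$ of $s$ and $d'$ of $s'$ satisfy
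$$d=(1-\gamma)\rho_0+\gamma d'. \tag{1}$$
For $\gamma<1$, this covers the discounted occupancy of any policy, as well as mixtures over past policies. For $\gamma=1$, it says that the data are stationary.

### 3.2 Forward and Backward Errors

A forward model is a kernel $F(a,s'|s)=\hat\pi(a|s)\hat p(s'|s,a)$, with state transition matrix $P(s,s')=\sum_aF(a,s'|s)$. A backward model is a kernel $B(s,a|s')=\tilde\pi(a|s')\hat q(s|s',a)$, which combines the backward policy and backward dynamics of BMPO. Their errors are
$$
\begin{aligned}
e_{\rm for}(F,J)&=\mathbb E_{s\sim d}\,D_{TV}\big(J(\cdot|s),F(\cdot|s)\big),\\
e_{\rm back}(B,J)&=\mathbb E_{s'\sim d'}\,D_{TV}\big(J(\cdot|s'),B(\cdot|s')\big).
\end{aligned}
$$
If $\hat\pi$ is the behavior policy, $e_{\rm for}$ is the expected error of $\hat p$. By marginalization and the triangle inequality, the expected errors of $\tilde\pi$ and $\hat q$ are at most $e_{\rm back}$ and $2e_{\rm back}$.

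The best backward guarantee available from $F$, and its worst case, are
$$
\mathrm{Opt}(F)=\min_B\ \sup_{J:\,e_{\rm for}(F,J)\le\epsilon}e_{\rm back}(B,J),
\qquad
\Phi_\gamma(\epsilon,S)=\sup_{\mathcal S,\mathcal A,\rho_0,F}\mathrm{Opt}(F).
$$
Throughout, we write
$$
T=\min\Big\{\frac1{1-\gamma},\frac1\epsilon\Big\},\qquad
\Lambda=\log\Big(2+\frac{S}{\epsilon T^{3/2}}\Big),\qquad
R=\min\big\{S,T,\sqrt{T\Lambda}\big\}. \tag{2}
$$
Note that $R\ge1$. If $S\ge T$, then $S/(\epsilon T^{3/2})\ge(S/\epsilon)^{1/4}$, so $\Lambda\asymp\log(S/\epsilon)$.

## 4 Teleport Reversal Framework

The method fits a backward model to a small family of perturbations of the forward model. It uses no further real data.

### 4.1 Reversal Loss

For a signed measure $X(s,a,s')$ with last marginal $X'$, let
$$N_B(X)=\tfrac12\sum_{s,a,s'}\big|X(s,a,s')-X'(s')B(s,a|s')\big|.$$
This is a seminorm satisfying $N_B(X)\le\|X\|$ and $N_B(J)=e_{\rm back}(B,J)$. For a vector $v$, put $(v\otimes F)(s,a,s')=v(s)F(a,s'|s)$ and
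$$M_B(v)=N_B(v\otimes F).$$
Then $M_B$ is a seminorm with $M_B(v)\le\|v\|$. Since $\|J-d\otimes F\|=2e_{\rm for}(F,J)$,
$$\big|e_{\rm back}(B,J)-M_B(d)\big|\le2e_{\rm for}(F,J). \tag{3}$$
For $v\ge0$, the *Bayes reversal* is $B_v(s,a|s')=v(s)F(a,s'|s)/(vP)(s')$, defined arbitrarily where the denominator vanishes. It satisfies $M_{B_v}(v)=0$.

### 4.2 Teleport Environments

Let $\theta=\gamma(1-\epsilon)$ and $\kappa=1-\theta$, so that $1/T\le\kappa\le2/T$. For a signed measure $\nu$ on states, define
$$G=\sum_{t\ge0}\theta^tP^t,\qquad h=(1-\gamma)\rho_0G,\qquad g_\nu=\gamma\epsilon\,\nu G,\qquad d_\nu=h+g_\nu. \tag{4}$$
If $\nu$ is a probability distribution, then $\|g_\nu\|=\gamma\epsilon/\kappa\le\epsilon T$, and
$$J_\nu(s,a,s')=d_\nu(s)\,\hat\pi(a|s)\big[(1-\epsilon)\hat p(s'|s,a)+\epsilon\nu(s')\big]$$
is a replay law. Its environment follows the model, except that with probability $\epsilon$ it jumps to a state drawn from $\nu$. Thus $e_{\rm for}(F,J_\nu)\le\epsilon$. A subscript $x$ stands for the point mass at $x$.

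> **Algorithm 1: Teleport Reversal**
>
> Input: $F,\rho_0,\gamma,\epsilon$.
> 1. Compute $d_x$ for every state $x$ using (4).
> 2. Return a kernel $B^*$ minimizing $\lambda(B)=\max_xM_B(d_x)$.

Step 2 is a linear program of size polynomial in $S$ and $|\mathcal A|$. We denote its value by $\lambda^*$.

### 4.3 An Explicit Variant

When states cannot be enumerated, fix a restart distribution $u$ and use $B_{d_u}$. This is the conditional law of $(s,a)$ given $s'$ in forward-model rollouts that occasionally restart from $\rho_0$ or $u$. We call it the *PageRank reversal*.

## 5 Theoretical Analysis

We first show that the teleport environments account for every possible model error. All proofs are in Appendix A, with supporting lemmas in Appendix B.

**Lemma 5.1** (Teleport Decomposition). *Let $J$ be a replay law and $e=e_{\rm for}(F,J)$. Then $d=d_\nu$ for a signed measure $\nu$ with total mass one and $\|\nu\|\le1+2e/\epsilon$. Consequently, every $B$ satisfies*
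$$e_{\rm back}(B,J)\le2e+(1+2e/\epsilon)\lambda(B). \tag{5}$$

**Theorem 5.1** (Instance Optimality). *For every $F$ and every replay law with $e_{\rm for}(F,J)\le\epsilon$,*
$$e_{\rm back}(B^*,J)\le3\,\mathrm{Opt}(F)+8\epsilon.$$
*Moreover, $\lambda^*-2\epsilon\le\mathrm{Opt}(F)\le3\lambda^*+2\epsilon$.*

So the difficulty of reversing a particular model can be computed from that model. Our main result evaluates the worst case.

**Theorem 5.2** (Price of Reversal). *There is a universal $c>0$ such that, for all $S\ge2$, $\gamma\in[1/2,1]$ and $\epsilon\in(0,1/2]$,*
$$c\,\epsilon R\ \le\ \Phi_\gamma(\epsilon,S)\ \le\ 77\,\epsilon R.$$
*Algorithm 1 attains the upper bound. For the lower bound, there are a one-action model $F$, an initial distribution and a finitely supported prior on environments with two properties. Each environment is within total variation $\epsilon$ of $F$ at every state, and every $B$ has prior-average error at least $c\epsilon R$.*

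With one action there is no backward policy to learn, so the lower bound concerns $\hat q$ itself. A backward model is usually trained directly on data, and the next theorem shows that this does not remove the price.

**Theorem 5.3** (Learning a Backward Model).

*(i) Suppose any learning procedure returns $F$ with $\mathbb E\,e_{\rm for}(F,J)\le\epsilon$. Following it by Algorithm 1 gives $\mathbb E\,e_{\rm back}(B^*,J)\le77\epsilon R$.*

*(ii) For every $m\ge1$, there is a class of one-action environments with at most $2mS$ states on which one fixed forward model has error at most $\epsilon$ at every state. Every learner given $m$ independent trajectories of any length, started from $\rho_0$ or $d$, has expected backward error at least $c\epsilon R/2$ on some member of the class.*

For $S\ge\max\{T,m\}$, replacing $S$ by $2mS$ changes $R$ by at most a constant factor, so the two parts match. Taking $\gamma\ge1-\epsilon$ and $S=2^{\lceil1/\epsilon\rceil}$ gives forward error $\epsilon$ and constant backward error, however large the prescribed $m$ is.

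The PageRank reversal extends the upper bound to continuous control.

**Theorem 5.4** (General State Spaces). *Let the state and action spaces be standard Borel. Suppose $P(s,\cdot)\le Zu$ for all $s$, where $u$ is a probability measure and $Z\ge1$. If $e_{\rm for}(F,J)\le\epsilon$, then*
$$e_{\rm back}(B_{d_u},J)\le5\epsilon+20\epsilon\min\Big\{T,\sqrt{T\log\big(1+Z/(2\epsilon T)\big)}\Big\}.$$

Only the learned model has to be dominated. On a finite space we may take $u$ uniform and $Z=S$, so the PageRank reversal has the optimal order whenever $S\ge T$.

As a second example, consider an ensemble of diagonal Gaussians on $\mathbb R^D$, with mean coordinates in $[-b,b]$ and standard deviations in $[\sigma_0,b]$. Each coordinate density is at most $(\sigma_0\sqrt{2\pi})^{-1}\exp(-(|y|-b)_+^2/2b^2)$, which has integral at most $2b/\sigma_0$. Hence we can take $\log Z\le D\log(2b/\sigma_0)$.

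Finally, we consider whole rollouts. For $\gamma=1$, let $J^{(k)}$ be the law of the stationary Markov path $(s_0,a_0,\dots,s_k)$ generated by $J$. A *backward sampler* is any kernel from $s_k$ to the preceding path. Its error is its expected total variation distance from $J^{(k)}(\cdot|s_k)$. Define $\Phi^{(k)}(\epsilon,S)$ as we defined $\Phi_1$, using this error and keeping the one-step constraint $e_{\rm for}(F,J)\le\epsilon$.

**Theorem 5.5** (Backward Compounding Error). *For every $k\ge1$,*
$$\Phi^{(k)}(\epsilon,S)\asymp\min\Big\{1,\ k\epsilon S,\ \sqrt{k\epsilon\log\big(2+S\sqrt{k\epsilon}\big)}\Big\}.$$
*If $\hat\pi$ is the behavior policy, iterating a single backward model computed from $F$ gives error at most $\sqrt{k\epsilon(1+\log(S/\epsilon))}$ for all $k$ simultaneously. When $S\ge1/\epsilon$, this attains the optimal order $\min\{1,\sqrt{k\epsilon\log S}\}$.*

## 6 Comparisons

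Our study is theoretical. In place of experiments, we address two questions: whether teleportation is needed, and what the results imply for bidirectional rollouts.

### 6.1 Comparison with Plain Bayes Inversion

The obvious reversal applies Bayes' rule to the model's own occupancy distribution. The argument of the simulation lemma (Kearns and Singh, 2002) gives it error $O(\epsilon T)$. On large state spaces, that order cannot be improved.

**Proposition 6.1** (Plain Inversion). *Let $n=\min\{S-1,\lfloor T/2\rfloor\}\ge2$. There are a one-action model and an environment with forward error at most $\epsilon$ on which plain Bayes inversion has error at least $\epsilon\big((n-1)/32-2\big)$.*

For example, take $\gamma=1$ and $\epsilon=1/S$ with $S$ large. Plain inversion then has constant worst-case error, while Algorithm 1 has error $O(\sqrt{\log S/S})$.

### 6.2 Implications for Bidirectional Rollouts

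The BMPO bound is conditional on equal errors, so our results do not contradict it. They show that an accurate forward model does not imply that this condition can be met. If $\epsilon_m^{\rm back}=R\,\epsilon_m^{\rm for}$, the same simplification that gives the coefficient $\max(k_1,k_2)$ gives $\max(Rk_1,k_2)$.

The asymmetry can also favor the backward model. With $\gamma=1$ and one action, exchanging $s$ and $s'$ preserves (1) and exchanges the two errors. The proof of Theorem 5.3(ii) therefore also yields tasks on which the backward model is known to accuracy $\epsilon$, while the forward model cannot be learned from $m$ trajectories to better than order $\epsilon R$.

## 7 Conclusion

We have determined, up to constants, the backward accuracy that a given forward accuracy guarantees, and we have given an efficient reversal that is nearly optimal on every finite instance. The lower bounds are worst-case statements and do not identify the cause of the gap on any particular benchmark. It remains open whether the dimension dependence in Theorem 5.4 is necessary for Gaussian models.

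## Appendix A: Reversal Guarantees

### A.1 Proofs of Lemma 5.1 and Theorem 5.1

Set $\nu=dP+(d'-dP)/\epsilon$. It has total mass one. Since $\|d'-dP\|\le\|J-d\otimes F\|=2e$, its norm is at most $1+2e/\epsilon$. By (1),
$$d-\theta dP=(1-\gamma)\rho_0+\gamma\epsilon\nu.$$
Multiplying by $G$ gives $d=d_\nu$. This part of the argument holds on any standard Borel space. On a finite space, $d_\nu=\sum_x\nu(x)d_x$, so $M_B(d)\le\|\nu\|\lambda(B)$. Together with (3), this proves (5).

For $e\le\epsilon$, inequality (5) gives $e_{\rm back}(B^*,J)\le3\lambda^*+2\epsilon$. Applying (3) to the laws $J_x$ gives $\mathrm{Opt}(F)\ge\lambda^*-2\epsilon$. These two bounds prove Theorem 5.1. ∎

### A.2 Proof of Theorem 5.2

The function $\sum_xu(x)M_B(d_x)$ is continuous, convex in $B$ and linear in the distribution $u$. By the minimax theorem,
$$\lambda^*=\max_u\min_B\sum_xu(x)M_B(d_x). \tag{6}$$

**Upper bound.** Fix $u$ and choose $B=B_{d_u}$. We have $d_x=d_u+g_x-g_u$, $M_B(d_u)=0$ and $g_u=\sum_xu(x)g_x$. Therefore
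$$\sum_xu(x)M_B(d_x)\le2U,\qquad\text{where }U=\sum_xu(x)M_B(g_x).$$
Since $M_B(g_x)\le\|g_x\|$, we immediately have $U\le\epsilon T$.

For $u(x)>0$, the measure $g_x$ is at most $d_u/u(x)$. Let $f_x=g_x/d_u$ on the support of $d_u$. For any $\tau\ge0$,
$$|y-z|=|y\wedge\tau-z\wedge\tau|+|y\vee\tau-z\vee\tau|.$$
Hence Lemmas B.1 and B.2 give
$$M_B(g_x)\le5\epsilon\sqrt{T\log\big(1+\tau/(2\epsilon T)\big)}+6\epsilon\,\#\{s:f_x(s)>\tau\}. \tag{7}$$
Taking $\tau=0$ shows that $U\le6\epsilon S$.

Next, $\sum_xu(x)f_x(s)=g_u(s)/d_u(s)\le1$ at each state. By Markov's inequality, the $u$-average of the count in (7) is at most $S/\tau$. Taking $\tau=S/\sqrt T$ and using $\Lambda\ge\log2$ gives
$$U\le5\epsilon\sqrt{T\Lambda}+6\epsilon\sqrt T\le12.5\,\epsilon\sqrt{T\Lambda}.$$
Combining the three bounds on $U$ with (6), we obtain, for every $F$,
$$\lambda^*\le25\,\epsilon R. \tag{8}$$
Algorithm 1 therefore has error at most $75\epsilon R+2\epsilon\le77\epsilon R$.

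**Lower bound.** We first show that if $R\ge16$, some one-action instance has $\lambda^*\ge c_0\epsilon R$, where $c_0>0$ is universal. Put
$$\ell=1+\tfrac13\log\frac1{\epsilon T}\ge1,\qquad\alpha=\max\{0,\log_2(S/\sqrt T)\}.$$
Then $\Lambda\le\log\big(3\cdot2^\alpha/(\epsilon T)\big)\le\alpha+3\ell$.

*Case 1: $\alpha\le4\ell$.* Here $R\le\sqrt{7T\ell}$. The integer $n=\lfloor R/3\rfloor$ satisfies
$$2\le n\le\min\{S-1,\,T/2,\,\sqrt{T\ell}\},\qquad n-1\ge R/5.$$
Lemma B.4 gives the claim.

*Case 2: $\alpha>4\ell$.* Here $\Lambda\le2\alpha$. Take
$$L=\lfloor\min\{\alpha,T/4\}\rfloor\ge4,\qquad n=\lfloor\sqrt{T/L}\rfloor\ge2.$$
Then $n^2L\le T$ and $n2^{L+1}\le(\sqrt T/2)(2S/\sqrt T)=S$. Also $L\ge\min\{\Lambda,T\}/8$, so $nL\ge\frac12\sqrt{TL}\ge R/6$. Lemma B.5 gives the claim.

Now let $R_0=\max\{16,4/c_0\}$. If $R\ge R_0$, draw $x$ from a maximizer of (6) for the instance just constructed. By (3), every $B$ has
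$$\mathbb E_x\,e_{\rm back}(B,J_x)\ge\lambda^*-2\epsilon\ge c_0\epsilon R/2.$$
Each of these teleport environments is within $\epsilon$ of $F$ at every state.

If $R<R_0$, use two states, with $\rho_0$ and both rows of $F$ uniform. Give equal prior weight to the two symmetric chains with holding probabilities $\frac12\pm\epsilon$, each with uniform $d$. Their backward kernels are at distance $2\epsilon$ at both states. Every $B$ therefore has average error at least $\epsilon\ge\epsilon R/R_0$. ∎

### A.3 Proof of Theorem 5.3

For (i), inequalities (5) and (8) give $e_{\rm back}(B^*,J)\le2e+25(\epsilon+2e)R$ for each realization of $F$, where $e=e_{\rm for}(F,J)$. Take expectations.

For (ii), take $2m$ disjoint copies of the hard instance of Theorem 5.2, and draw their environments independently from its prior. Let $\rho_0$ and $J$ give each copy weight $1/(2m)$. Using $F$ in every copy gives the forward guarantee.

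Each trajectory stays in one copy, whose index is independent of the environment draws. Condition on these indices, the data and the learner's randomness. At least $m$ copies are unvisited, and their environments still follow the prior.

The true predecessors of a state lie in its own copy. Moving any outside mass of $B(\cdot|s')$ into that copy cannot increase its error, so Theorem 5.2 applies to each unvisited copy. Each contributes at least $c\epsilon R/(2m)$ in conditional expectation. The Bayes risk, and hence the maximum risk, is at least $c\epsilon R/2$. ∎

### A.4 Proof of Theorem 5.4

Replace sums by integrals in Section 4, and let $B=B_{d_u}$ be any version of the conditional law. By Section A.1, $d=d_\nu$ with $\|\nu\|\le3$. Thus
$$M_B(d)\le\|g_\nu\|+\|g_u\|\le4\epsilon T.$$
For the other bound, use $\nu G=\nu+\theta\nu PG$ to write
$$d=d_u-g_u+\gamma\epsilon\nu+\theta g_{\nu P}.$$
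The Jordan decomposition of $\nu$ gives $\nu P=\alpha_+\mu_+-\alpha_-\mu_-$. Here $\alpha_\pm\ge0$, $\alpha_++\alpha_-\le3$, and $\mu_\pm\le Zu$ are probability measures.

For any probability measure $\mu\le Zu$, including $u$ itself, we have $g_\mu\le Zd_u$. Lemma B.1 and Lemma B.2(i) with $\tau=Z$ give
$$M_B(g_\mu)\le\Delta:=5\epsilon\sqrt{T\log\big(1+Z/(2\epsilon T)\big)}.$$
Hence $M_B(d)\le3\epsilon+4\Delta$, and (3) finishes the proof. ∎

### A.5 Proof of Theorem 5.5

**Reduction to $k\epsilon\le1/2$.** The quantity $\Phi^{(k)}$ is at most one. It is nondecreasing in $k$, because a backward rollout can be truncated. If $k\epsilon>1/2$, the claimed rate is of constant order. The lower bound then follows from the one for $k'=\lfloor1/(2\epsilon)\rfloor$, which has $k'\epsilon\in[1/4,1/2]$. So assume $k\epsilon\le1/2$.

**Upper bound.** Regard $(a_0,s_1,\dots,a_{k-1})$ as one action. Then $J^{(k)}$ is a stationary replay law, and the $k$-step rollout of $F$ is a forward model for it. Replace true steps by model steps one at a time, starting from the last. The input to each replaced step has law $d$, so each replacement costs at most $\epsilon$ in total variation. The forward error is therefore at most $k\epsilon$. Apply Theorem 5.2 with this accuracy and $\gamma=1$.

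**Lower bound.** Take the hard family of Theorem 5.2 at accuracy $k\epsilon$, and call its action *move*. Add an action *wait* that leaves the state unchanged, and let the policy move with probability $1/k$. The stationary distributions are unchanged, and the forward error is now at most $\epsilon$.

Map a rollout to the state just before its last move, or to $\bot$ if it has no move. Let $Q$ be the true backward kernel of the original chain. Given $s_k=s'$, the image of the true rollout has law
$$\alpha Q(\cdot|s')+(1-\alpha)\delta_\bot,\qquad\alpha=1-(1-1/k)^k\ge1/2.$$
The image of any sampler has the form $\beta(s')B(\cdot|s')+(1-\beta(s'))\delta_\bot$. The distance between the two images is
$$\tfrac12\big(\|\alpha Q-\beta B\|+|\alpha-\beta|\big)\ge\alpha\,D_{TV}(Q,B).$$
Averaging over $s'$ and the prior, and applying Theorem 5.2, gives the lower bound.

**A single Markov model.** Let $u$ be uniform. Let $F^\circ$ and $B^\circ$ be the forward and backward conditionals of $J_u$; note that $d_u>0$. On the support of $J$,
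$$\log\frac{J(s,a|s')}{B^\circ(s,a|s')}=\log\frac{J(a,s'|s)}{F^\circ(a,s'|s)}+\log\frac{d(s)}{d_u(s)}-\log\frac{d(s')}{d_u(s')}.$$
By stationarity, the last two terms cancel in expectation. The expected forward and backward KL divergences are therefore equal.

For distributions $p,q$ with $q\ge\epsilon/S$, the inequality $q\log(p/q)\le p-q$ gives
$$D_{KL}(p\|q)\le\sum_{p>q}(p-q)\big(1+\log(p/q)\big)\le D_{TV}(p,q)\big(1+\log(S/\epsilon)\big).$$
The model $F^\circ$ has the correct policy. Its transition probabilities are at least $\epsilon/S$, and its error is at most $2\epsilon$. So the common expected divergence is at most $2\epsilon(1+\log(S/\epsilon))$.

The reversed true process is a stationary Markov chain. By the chain rule, the expected divergence over $k$ steps is $k$ times the one-step divergence. The inequalities of Pinsker and Jensen give the stated bound. ∎

### A.6 Proof of Proposition 6.1

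Use the chain and the vector $v$ from the proof of Lemma B.4, but with $\sigma=1/2$. The model's own occupancy is its stationary distribution $\rho_0$, so plain inversion returns $B=B_{\rho_0}$.

Since $n\le T/2$, we still have $\|v\|\le2\epsilon T$ and $\|v-vP\|=2\epsilon$. Lemma B.3 gives $M_B(v)\le32\lambda(B)$. Each interior state contributes $(\epsilon/\sigma)\sigma=\epsilon$ to $M_B(v)$. Thus $\lambda(B)\ge\epsilon(n-1)/32$. Apply (3) to a teleport environment attaining $\lambda(B)$. ∎

## Appendix B: Useful Lemmas

In the first two lemmas, $u$ and $\nu$ are probability measures with $g_\nu\ll d_u$, and $f$ is the density of $g_\nu$ with respect to $d_u$. Expectations are over $s\sim d_u$ and $s'\sim P(s,\cdot)$. By (4), $d_uP\le d_u/\theta$, so $f(s')$ is almost surely defined. Only Lemma B.2(ii) needs a finite state space.

**Lemma B.1** (Flow Across a Level Set). *For $B=B_{d_u}$, we have $M_B(g_\nu)\le\mathbb E|f(s)-f(s')|$. Moreover, for every $t\ge0$,*
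$$\Psi(t):=\mathbb E\Big[|f(s)-t|\ \mathbf 1\{f(s)\wedge f(s')\le t<f(s)\vee f(s')\}\Big]\le2\epsilon.$$

*Proof.* The measure $g_\nu\otimes F$ has density $f(s)$ with respect to $d_u\otimes F$. Hence
$$M_B(g_\nu)=\tfrac12\,\mathbb E\big|f(s)-\mathbb E[f(s)\mid s']\big|.$$
Insert $f(s')$, then use the triangle inequality and Jensen's inequality. This gives the first claim.

For the second, let $\mu=g_\nu-td_u$ and $A=\{f>t\}$, so that $\mu(A)\ge0$. We have $g_\nu=\theta g_\nu P+\gamma\epsilon\nu$ and $d_u\ge\theta d_uP$. It follows that $\mu\le\theta\mu P+\gamma\epsilon\nu$, and so
$$\theta\mu(A)\le\mu(A)\le\theta(\mu P)(A)+\gamma\epsilon.$$
Therefore
$$\Psi(t)=\mathbb E\big[(f(s)-t)(\mathbf 1_A(s)-\mathbf 1_A(s'))\big]=\mu(A)-(\mu P)(A)\le\frac{\gamma\epsilon}\theta\le2\epsilon.\qquad∎$$

**Lemma B.2** (Low and High Levels). *For every $\tau\ge0$:*

*(i)* $\ \mathbb E|f(s)\wedge\tau-f(s')\wedge\tau|\le5\epsilon\sqrt{T\log(1+\tau/(2\epsilon T))}$.

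*(ii)* $\ \mathbb E|f(s)\vee\tau-f(s')\vee\tau|\le6\epsilon K$, *where $K=\#\{s:f(s)>\tau\}$.*

*Proof.* (i) Put $y=f(s)\wedge\tau$, $z=f(s')\wedge\tau$ and $\eta=2\epsilon T$. Both $\mathbb Ey$ and $\mathbb Ez$ are at most $\|g_\nu\|/\theta=\epsilon/((1-\epsilon)\kappa)\le\eta$.

Every $t$ strictly between $y$ and $z$ lies strictly between $f(s)$ and $f(s')$, and satisfies $|f(s)-t|\ge|y-t|$. By Tonelli's theorem and Lemma B.1,
$$\mathbb E\,\frac{(y-z)^2}{2(y+z+\eta)}\le\int_0^\tau\frac{\Psi(t)}{t+\eta}\,dt\le2\epsilon\log(1+\tau/\eta).$$
The Cauchy–Schwarz inequality now gives
$$(\mathbb E|y-z|)^2\le4\epsilon\log(1+\tau/\eta)\cdot3\eta=24\epsilon^2T\log(1+\tau/\eta).$$

(ii) The left side vanishes if $K=0$. Otherwise, group the pairs $(s,s')$ by the value $z=f(s')\vee\tau$. There are at most $K+1$ such values.

Within a group, the pairs with $f(s)>z$ contribute at most $\Psi(z)\le2\epsilon$. Pairs with $f(s)\vee\tau<z$ occur only when $z=f(s')>\tau$. They contribute at most
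$$\mathbb E\big[(z-f(s))\mathbf 1\{f(s)<z=f(s')\}\big]\le\lim_{t\uparrow z}\Psi(t)\le2\epsilon.$$
The total is at most $2\epsilon(2K+1)\le6\epsilon K$. ∎

**Lemma B.3** (Test Vectors). *For every $B$ and every vector $v$,*
$$M_B(v)\le\frac{8\lambda(B)}\epsilon\Big(\frac{\|v\|}T+\|v-vP\|\Big).$$
*If $\rho_0P=\rho_0$, then also $M_B(\rho_0)\le\lambda(B)$.*

*Proof.* By convexity, $M_B(d_{\rho_0})\le\lambda(B)$. Since $d_{\rho_0}=\kappa\rho_0G$ equals $\rho_0$ when $\rho_0P=\rho_0$, the last claim follows.

In general, $h=\frac{1-\gamma}\kappa d_{\rho_0}$ with $1-\gamma\le\kappa$, so $M_B(g_x)\le M_B(d_x)+M_B(h)\le2\lambda(B)$. Now $v=g_\nu$ for
$$\nu=\frac{v-\theta vP}{\gamma\epsilon}=\frac{\kappa v+\theta(v-vP)}{\gamma\epsilon}.$$
Thus $M_B(v)\le2\lambda(B)\|\nu\|$. Finally, use $\kappa\le2/T$ and $\gamma\ge1/2$. ∎

For $v\ge0$, we can write $M_B(v)=\sum_{s'}M_B(v;s')$, where
$$M_B(v;s')=(vP)(s')\,D_{TV}\big(B_v(\cdot|s'),B(\cdot|s')\big).$$
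For $v,\bar v\ge0$, the triangle inequality gives
$$M_B(v;s')+M_B(\bar v;s')\ge\min\{(vP)(s'),(\bar vP)(s')\}\,D_{TV}\big(B_v(\cdot|s'),B_{\bar v}(\cdot|s')\big). \tag{9}$$

**Lemma B.4** (Line Instance). *Let $\ell=1+\frac13\log\frac1{\epsilon T}$, and let $n$ be an integer with $2\le n\le\min\{T/2,\sqrt{T\ell}\}$. Some one-action instance on $n+1$ states has $\lambda^*\ge\epsilon(n-1)/(33\mathrm e^3)$.*

*Proof.* Put $\sigma=\max\{n/T,1/n\}$. Then $\sigma\le1/2$, $\sigma^2\ge1/T$ and $\sigma n\le\ell$.

On $\{0,\dots,n\}$, let $P$ step up with probability $(1-\sigma)/2$ and down with probability $(1+\sigma)/2$. A step that would leave the interval is replaced by staying put. Let $\rho_0$ be the stationary distribution, so $\rho_0(i)\propto r^i$ with $r=(1-\sigma)/(1+\sigma)$. Since $r\ge\mathrm e^{-3\sigma}$ and $1-r\ge\sigma$,
$$\rho_0(i)\ge\sigma\mathrm e^{-3\ell}=\mathrm e^{-3}\sigma\epsilon T\ge\mathrm e^{-3}\epsilon/\sigma.$$

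Let $v$ be the constant vector with entries $\epsilon/\sigma$. Then $\|v\|\le2\epsilon T$. The vector $v-vP$ vanishes in the interior and has absolute value $\epsilon$ at each endpoint. Lemma B.3 gives $M_B(v)+M_B(\rho_0)\le33\lambda(B)$.

At an interior state $i$, the predecessor $i-1$ has probability $(1-\sigma)/2$ under $B_v$ and $(1+\sigma)/2$ under $B_{\rho_0}$. The two reversals are therefore at distance $\sigma$. Summing (9) over the interior gives $33\lambda(B)\ge(n-1)\mathrm e^{-3}\epsilon$ for every $B$. ∎

**Lemma B.5** (Tree Instance). *Let $n,L\ge2$ be integers with $n^2L\le T$. Some one-action model on at most $n2^{L+1}$ states has $\lambda^*\ge\epsilon nL/960$, for every choice of $\rho_0$.*

*Proof.* Start with a complete binary tree of depth $L$. Replace each edge between depths $j-1$ and $j$ by a path of $n$ edges, each of weight $4^{-j}$. Call this path a *level-$j$ corridor*. The resulting tree has $1+n(2^{L+1}-2)$ vertices. Write $w(s,s')$ for the edge weights, put $w(s)=\sum_{s'}w(s,s')$, and let $P(s,s')=w(s,s')/w(s)$.

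For a leaf $\omega$, let $\varphi_\omega(s)$ be the sum of $1/w(e)$ over the edges $e$ shared by the paths from the root to $s$ and to $\omega$. Put $v_\omega(s)=w(s)\varphi_\omega(s)$. Then
$$(v_\omega-v_\omega P)(s')=\sum_sw(s,s')\big(\varphi_\omega(s')-\varphi_\omega(s)\big)=\mathbf 1\{s'=\omega\}-\mathbf 1\{s'=\text{root}\}.$$

For an edge $e$ in a level-$j$ corridor, the sum of $w(s)$ over the vertices below $e$ is at most
$$2n\sum_{i\ge0}2^i4^{-j-i}=4n\,w(e).$$
The path to $\omega$ has $nL$ edges, so $\|v_\omega\|\le4n^2L\le4T$. Lemma B.3 gives
$$M_B(v_\omega)\le48\lambda(B)/\epsilon. \tag{10}$$

Fix a corridor at level $j\ge2$, and let $s'$ be its $i$-th vertex from the top, where $1\le i\le n-1$ and the top has index $0$. Put
$$r=4^{-j}n(4+\dots+4^{j-1})\ge n/4.$$
Consider the masses $v_\omega(s)P(s,s')$ arriving at $s'$ from its upper and lower neighbors.

- If $\omega$ descends from this corridor, they are $r+i-1$ and $r+i+1$.
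- If $\omega$ descends from the sibling corridor, they are $r$ and $r$.

The two Bayes reversals at $s'$ are at distance $1/(2(r+i))$, and the smaller total mass is $2r$. The right side of (9) is therefore $r/(r+i)\ge1/5$.

For a uniformly random leaf, each of the two cases has probability $2^{-j}$. Hence $\mathbb E_\omega M_B(v_\omega;s')\ge2^{-j}/5$. Level $j$ has $2^j(n-1)$ interior corridor vertices, so summing over $j=2,\dots,L$ gives
$$\mathbb E_\omega M_B(v_\omega)\ge\frac{(L-1)(n-1)}5\ge\frac{nL}{20}.$$
Together with (10), this yields $\lambda(B)\ge\epsilon nL/960$ for every $B$. ∎
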